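# Exemplar Categorization as Averaging: A Short Proof of the Kernel Equivalence and Its Statistical Consequences

Claude

*Autonomous unpublished manuscript*

Ashby and Alfonso-Reese (1995) showed that exemplar models with a symmetric, integrable product similarity function (of finite first moment) probability match with a kernel density estimator. Without response bias, the models also use minimum variance unbiased baserate estimators. This article derives that theorem and the accompanying consistency results from one elementary lemma about averages of numbers between 0 and 1. Random sampling is assumed, but no theorem of estimation theory is. The context and array models are consistent if their mismatch similarities tend to zero. The product form of the generalized context model is consistent for all continuous densities if the original growth conditions hold and the attention weights are fixed and positive. When the weights vary with experience, a logarithmic condition must be added. Given the original conditions, it is shown to be necessary and sufficient.

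---

A subject learning two categories sees a series of labeled exemplars and must then classify a new stimulus. According to exemplar theory, the subject adds up the similarities of the stimulus to the stored members of each category and responds in proportion to the two sums. Ashby and Alfonso-Reese (1995; hereafter AA) gave this rule a statistical meaning. Their main theorem (AA, Theorem 7) identifies it with probability matching on an estimate of each baserate and a kernel estimate of each category probability density function (pdf). They then gave conditions for these estimates to be consistent (Theorems 10 and 12), so that a practiced subject approaches the true probability matching rule (Theorem 2).

The algebraic part of the equivalence is a normalization that takes one line, and no improvement on that line is claimed here. The work lies in the statistical assertions. AA take the minimum variance property as known, treat binary dimensions by enumerating patterns of matching features, and obtain the continuous case from a theorem attributed to Epanechnikov (1969).

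This article replaces those three ingredients with one observation. A baserate estimate and a summed similarity per stored exemplar are both averages of independent numbers in $[0,1]$. The variance of such an average is at most its mean divided by the sample size, and no unbiased competitor does better. Both facts take only a few lines to prove.

The first section defines the models. The second states the lemma on averages and the equivalence theorem. The third treats consistency, including a case in which Theorem 12 of AA needs correction. The last compares the argument with earlier ones. All proofs are in the Appendix.

## EXEMPLAR MODELS

Stimuli are points of $\mathbb{R}^m$ or $\mathbb{Z}^m$. In the second case, integrals are sums and pdfs are probability mass functions. Category $J\in\{A,B\}$ has baserate $P(J)>0$ and pdf $f_J$. Memory holds $N\ge1$ independent draws $(\mathbf y_i,J_i)$ of an exemplar and its label, of which $N_J$ have label $J$.

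This description covers imperfect encoding. If each presented exemplar is stored independently with probability $\pi>0$, the stored exemplars are a random sample given their number $N$. Also, $N\to\infty$ with probability 1. Finite-sample statements are therefore conditional on $N$, as in AA, and limits in probability are unaffected.

**DEFINITION 1.** In the *general exemplar model*, the similarity of $\mathbf x$ to $\mathbf y$ is $\eta(\mathbf x-\mathbf y)$, where $\eta(\mathbf u)=\prod_{k=1}^m s_k(u_k)$. Each $s_k$ is non-negative, symmetric, largest at 0, and common to both categories, with

$$0<b_k=\int s_k(u)\,du<\infty,\qquad \int |u|\,s_k(u)\,du<\infty .$$

A stimulus $X$ with coordinates $\mathbf x$ receives response $A$ with probability

$$P(R_A\mid X)=\frac{\beta_AS_A}{\beta_AS_A+\beta_BS_B},\qquad S_J=\sum_{i:\,J_i=J}\eta(\mathbf x-\mathbf y_i). \tag{1}$$

The response biases $\beta_J$ are non-negative and not both zero. The categories are named so that $\beta_A>0$.

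These are the hypotheses of Theorem 7 of AA, except that the maximum of $s_k$ need not be strict. Write $b=\prod_k b_k$. Dividing $s_k$ by $s_k(0)$ changes neither Eq. (1) nor $\eta/b$, so assume from now on that

$$0\le\eta\le1 .$$

Two special cases are of interest. The *context* and *array models* (Medin & Schaffer, 1978; Estes, 1986) have stimuli in $\{0,1\}^m$, with $s_k(0)=1$, $s_k(\pm1)=q_k\in[0,1]$, and $s_k=0$ elsewhere.

The *generalized context model* (Nosofsky, 1986) has stimuli in $\mathbb{R}^m$, discriminability $C>0$, and attention weights $w_k$ that sum to 1. As in the theorems of AA, the weights are taken to be positive, and the distance and similarity exponents share a fixed value $r>0$. Then

$$\eta(\mathbf u)=\exp\Big(-\sum_k C^rw_k|u_k|^r\Big)=\exp\Big(-\sum_k|u_k/h_k|^r\Big),\qquad h_k=\frac1{Cw_k^{1/r}}. \tag{2}$$

**DEFINITION 2.** A *product kernel* is a function $K(\mathbf u)=\prod_k h_k^{-1}\kappa_k(u_k/h_k)$ with $\int K(\mathbf u)\,d\mathbf u=1$ and $\int u_kK(\mathbf u)\,d\mathbf u=0$ for every $k$. The associated estimator of $f_J$ is

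$$\hat f_J(\mathbf x)=\frac1{N_J}\sum_{i:\,J_i=J}K(\mathbf x-\mathbf y_i),$$

with $\hat f_J=0$ if $N_J=0$. It is *consistent* if, at every $\mathbf x$, it converges in probability to $f_J(\mathbf x)$ as $N\to\infty$.

## CATEGORIZATION AS AVERAGING

The only statistical tool required is the following.

**LEMMA 1.** *Let $W_1,\dots,W_N$ be independent with common distribution $Q$, and let $\varphi$ take values in $[0,1]$. Put $\theta=E\varphi(W_1)$ and $T=N^{-1}\sum_i\varphi(W_i)$.*

(a) *$ET=\theta$ and $\operatorname{Var}T\le\theta/N$.*

(b) *For $|t|<1$, let $Q_t$ be the distribution with density $1+t(\varphi-\theta)$ relative to $Q$. If a statistic $T'$ has the same expectation as $T$ under sampling from every $Q_t$, then $\operatorname{Var}T'\ge\operatorname{Var}T$ under $Q$.*

The proportion $N_J/N$ is an average of this kind, with $\varphi$ the indicator of label $J$. So is $S_J/N$, with $\varphi$ equal to that indicator times $\eta(\mathbf x-\mathbf y)$. For the kernel $K=\eta/b$, the two averages are linked by the identity

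$$\frac{S_J}{Nb}=\frac{N_J}{N}\,\hat f_J(\mathbf x), \tag{3}$$

which holds even when $N_J=0$. Equation (3) and part (b) of the lemma give the main theorem of AA.

**THEOREM 1** (AA, Theorem 7). *In the general exemplar model, $K(\mathbf u)=\prod_k s_k(u_k)/b_k$ is a product kernel. Let $\hat f_J$ be its estimator, and let $\hat P(J)=(\beta_J/\beta_A)N_J/N$. Then, for every sample and stimulus,*

$$P(R_A\mid X)=\frac{\hat P(A)\hat f_A(\mathbf x)}{\hat P(A)\hat f_A(\mathbf x)+\hat P(B)\hat f_B(\mathbf x)}, \tag{4}$$

*each side being defined exactly when the other is. The estimator $\hat P(A)$ is unbiased for $P(A)$ and has minimum variance among unbiased estimators. The same holds for $\hat P(B)$ as an estimator of $P(B)$ if $\beta_A=\beta_B$. Otherwise $\hat P(B)$ is biased.*

The minimum variance claim holds even against competitors that know both category pdfs. Substituting the two special similarity functions recovers Theorems 8 and 9 of AA, their corollaries, and the first assertion of their Theorem 10.

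**COROLLARY 1.** (a) *In the context and array models, the marginal kernel on dimension $k$ gives the points $-1,0,1$ the masses $(q_k,1,q_k)/(1+2q_k)$. If all $q_k=0$, then $\hat f_J(\mathbf x)$ is the minimum variance unbiased estimator of an unrestricted $f_J(\mathbf x)$ from the $N_J\ge1$ stored members of category $J$.*

(b) *In the model of Eq. (2), the marginal kernel is proportional to $\exp(-|u/h_k|^r)$, and*

$$C^r=\sum_i h_i^{-r},\qquad w_k=h_k^{-r}\Big/\sum_i h_i^{-r}.$$

*For $r=2$ it is normal with standard deviation $h_k/\sqrt2$. For $r=1$ it is Laplace with standard deviation $\sqrt2\,h_k$.*

## CONSISTENCY OF EXEMPLAR MODELS

Now let the similarity parameters be nonrandom functions of $N$. Part (a) of Lemma 1 handles binary and continuous dimensions together.

**THEOREM 2.** *Suppose that one of the following holds.*

(i) *The model is the context or array model, and every $q_k\to0$.*

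(ii) *The model is that of Eq. (2), the category pdfs are continuous,*

$$C\to\infty,\qquad \frac{C^m\big(\prod_k w_k\big)^{1/r}}{N}\to0, \tag{5}$$

*and there is a constant $\gamma>0$ such that*

$$C^rw_k\ge\gamma\log C\quad\text{for all }k\text{ and all large }N. \tag{6}$$

*Then $\hat f_A$ and $\hat f_B$ are consistent. If also $\beta_A=\beta_B$, then*

$$P(R_A\mid X)\to\frac{P(A)f_A(\mathbf x)}{P(A)f_A(\mathbf x)+P(B)f_B(\mathbf x)} \tag{7}$$

*in probability wherever the denominator on the right is positive.*

Equation (7) is what AA call reasonable agreement with the true probability matching rule. Case (i) is the consistency assertion of their Theorem 10. For $r=1$ and $r=2$, Eq. (5) restates the growth conditions of their Theorem 12. The pdfs need not be bounded or differentiable.

Condition (6) does not appear in AA. It is automatic when the weights are fixed or bounded away from zero, because $C^r/\log C\to\infty$. However, AA allow the weights to change with experience, and in that generality Eq. (5) is not enough. The next result, which is not needed for the preceding proofs, shows that condition (6) excludes only cases in which the original claim fails.

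**THEOREM 3.** *In the model of Eq. (2), suppose that $C\to\infty$ and that condition (6) fails for every $\gamma>0$. Then there is a continuous pdf $f_A$ for which $\hat f_A$ is not consistent.*

For example, take $m=2$, $r=1$, $C=\sqrt N$, and $w_2=1/C$, for $N\ge2$. Equation (5) holds, but $h_2=1$ throughout learning. The kernel never narrows on the second dimension, and even a standard normal pdf is estimated inconsistently.

If instead $w_2=\sqrt{\log C}/C$, then both widths tend to zero and $Nh_1h_2\to\infty$, yet Theorem 3 still applies. Thus the kernel consistency theorem, in the form quoted by AA as their Theorem 11, also requires a further hypothesis.

## DISCUSSION

The equivalence theorem and the normalization behind it are due to AA. Nosofsky (1990) had earlier related exemplar and likelihood models, and the kernel interpretation was developed further by Rosseel (2002) and by Jäkel, Schölkopf, and Wichmann (2008).

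The shortest complete route to the results that I know of in the literature adds three arguments to the normalization. The baserate claim comes from the Cramér–Rao inequality or from the theory of complete sufficient statistics (Lehmann & Scheffé, 1950). Continuous dimensions are handled by the bias and variance analysis of Parzen (1962) and Cacoullos (1966); see Wied and Weißbach (2012) for a survey. Binary dimensions are treated separately. The present proof is simpler than that route in four respects.

1. Minimum variance is read off from one coefficient of a polynomial. Sufficiency, completeness, and Fisher information play no part.
2. Parzen's analysis applies an approximation theorem to both $K$ and $K^2$. Here the mean bounds the variance, so only one limit is computed. That limit needs only bounded convergence on a fixed cube and a one-line bound outside it, although the widths are unequal and the pdf may be unbounded.
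3. Averaging over all of memory avoids conditioning on the random category sizes. Agreement with probability matching follows directly from the limit of Eq. (3).
4. Binary dimensions fall under the same argument, with no enumeration of feature patterns.

The individual devices are classical. The optimality of sample averages goes back to Halmos (1946), and the zero-covariance criterion for minimum variance is found in Lehmann and Scheffé (1950). Linear perturbations such as $Q_t$ are standard in semiparametric theory (van der Vaart, 1998, Chap. 25). The pooled average $S_J/N$ is the numerator of the regression estimator of Nadaraya (1964) and Watson (1964), and bounding its variance by its mean is familiar in that setting (e.g., Devroye, 1981). Splitting an integral into near and far parts is the method Parzen took from Bochner.

The contribution here is to reduce the whole chain of results to Lemma 1 and to choose the split so that it yields condition (6). I have not found that condition, or its necessity, in earlier work. Its psychological meaning is that attention to a dimension may fade without loss of consistency, but only so fast. Given Eq. (5), every continuous category pdf is learned exactly when the effective sensitivity $C^rw_k$ on each dimension grows at least in proportion to $\log C$.

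## APPENDIX

*Proof of Lemma 1.* (a) The mean is immediate. Since $\varphi^2\le\varphi$, independence gives $N\operatorname{Var}T\le E\varphi(W_1)^2\le\theta$.

(b) The function $1+t(\varphi-\theta)$ is positive and has mean 1, so $Q_t$ is a distribution. Assume $T'$ has finite variance, since otherwise there is nothing to prove, and put $D=T'-T$. By hypothesis,

$$E\Big[D\prod_{i=1}^N\big\{1+t(\varphi(W_i)-\theta)\big\}\Big]=0\qquad\text{for }|t|<1,$$

where $E$ refers to $Q$. The left side is a polynomial in $t$, so its linear coefficient $N\operatorname{Cov}(D,T)$ is zero. Hence $\operatorname{Var}T'=\operatorname{Var}T+\operatorname{Var}D$. ∎

*Proof of Theorem 1.* Each $s_k/b_k$ is a symmetric pdf with a finite first moment, and so has mean zero. Their product is therefore a product kernel (take $h_k=1$, or absorb any other widths into $\kappa_k$). By Eq. (3),

$$\hat P(J)\hat f_J(\mathbf x)=\frac{\beta_JS_J}{\beta_ANb}.$$

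The positive denominator does not depend on $J$, so Eqs. (1) and (4) agree.

Apply Lemma 1 to $W_i=(\mathbf y_i,J_i)$, with $\varphi$ the indicator of label $J$. Each $Q_t$ is an experiment with the same category pdfs and with baserate $P(J)+tP(J)[1-P(J)]$. Any unbiased baserate estimator thus has the same expectation as $N_J/N$ under every $Q_t$. It follows that $N_J/N$ is unbiased and of minimum variance. Finally, $\hat P(J)=N_J/N$ whenever $\beta_J=\beta_A$, and otherwise $E\hat P(B)=(\beta_B/\beta_A)P(B)\ne P(B)$. ∎

*Proof of Corollary 1.* (a) Here $b_k=1+2q_k$. If all $q_k=0$, then $\hat f_J(\mathbf x)$ is the proportion of stored members of $J$ that equal $\mathbf x$. Apply Lemma 1 to those members, with $\varphi$ the indicator of $\mathbf x$. Each $Q_t$ is again a distribution on $\{0,1\}^m$.

(b) The kernel is read from Eq. (2). Summing $h_k^{-r}=C^rw_k$ over $k$ gives the parameter relations. ∎

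*Proof of Theorem 2.* Fix $\mathbf x$ and $J$. Let $\mathbf U$ have pdf $K$, and put

$$g=Ef_J(\mathbf x-\mathbf U)=\int K(\mathbf u)f_J(\mathbf x-\mathbf u)\,d\mathbf u .$$

The average $S_J/N$ has mean $bP(J)g$, so Lemma 1(a) gives

$$E\,\frac{S_J}{Nb}=P(J)g,\qquad \operatorname{Var}\frac{S_J}{Nb}\le\frac{P(J)g}{Nb}. \tag{A-1}$$

It suffices to show that $Nb\to\infty$ and $g\to f_J(\mathbf x)$. Indeed, Chebyshev's inequality then gives $S_J/(Nb)\to P(J)f_J(\mathbf x)$ in probability, and likewise $N_J/N\to P(J)$. Division is continuous where the denominator is nonzero, so Eq. (3) yields consistency and Eq. (1) yields Eq. (7).

*Case* (i). Here $b=\prod_k(1+2q_k)\to1$, so $Nb\to\infty$. Also $\mathbf U=\mathbf 0$ with probability $1/b$, so $|g-f_J(\mathbf x)|\le1-1/b\to0$.

*Case* (ii). Let $\mathbf V$ have the fixed pdf $a^{-1}\exp(-\sum_k|v_k|^r)$, where $a$ is the normalizing constant. By Eq. (2), we may take $U_k=h_kV_k$, and $b=a\prod_kh_k$. Equation (5) gives $Nb\to\infty$. Condition (6) gives $h_k\to0$, so $\mathbf U\to\mathbf 0$.

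Fix $R$ with $\gamma R^r=m+1$, and let $G=[-R,R]^m$. For large $N$, condition (6) gives $\eta\le C^{-m-1}$ outside $G$. Since $h_k\ge1/C$, we have $b\ge aC^{-m}$, and so $K\le1/(aC)$ outside $G$. Because $f_J$ integrates to 1,

$$0\le g-E\big[f_J(\mathbf x-\mathbf U)\,1_G(\mathbf U)\big]\le\frac1{aC}\to0 .$$

The continuous function $f_J$ is bounded on $\mathbf x-G$, so the expectation tends to $f_J(\mathbf x)$ by bounded convergence. ∎

*Proof of Theorem 3.* Take $\mathbf x=\mathbf 0$, and keep the notation $a$, $\mathbf V$, and $g$ of the preceding proof.

*Part 1.* Suppose some $h_k$ does not tend to zero, so that $h_k\ge\varepsilon>0$ along a subsequence. Let $f_A$ be the standard normal pdf. Along that subsequence,

$$g\le\rho f_A(\mathbf 0),\qquad\text{where }\rho=E\exp(-\varepsilon^2V_k^2/2)<1 .$$

If $\hat f_A$ were consistent, Eq. (3) would make the non-negative variables $S_A/(Nb)$ converge in probability to $P(A)f_A(\mathbf 0)$. By Fatou's lemma, the lower limit of their means would be at least this value. That contradicts Eq. (A-1).

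*Part 2.* Suppose all $h_k\to0$. Since condition (6) fails, some dimension $l$ satisfies $\liminf C^rw_l/\log C=0$. Choose sample sizes $n_1<n_2<\cdots$ such that $n_j\ge4^j$ and, at $N=n_j$,

$$\max_kh_k\le1,\qquad C\ge16^j,\qquad C^rw_l(3j+1)^r\le\tfrac12\log C .$$

Let $G_j$ be the closed box centered at the point $3j$ on axis $l$, whose half-widths are the values of $h_1,\dots,h_m$ at $N=n_j$. These boxes are disjoint, and any bounded set meets only finitely many of them. Choose a continuous pdf $\psi_j$ supported in $G_j$. Then $f_A=\sum_{j\ge1}2^{-j}\psi_j$ is a continuous pdf with $f_A(\mathbf 0)=0$.

Set $N=n_j$. For $\mathbf y\in G_j$, Eq. (2) gives $\eta(-\mathbf y)\ge e^{-m}C^{-1/2}$. Some weight is at least $1/m$ and all widths are at most 1, so $b\le am^{1/r}/C$. Hence

$$K(-\mathbf y)\ge c\,C^{1/2}\ge c\,4^j\quad\text{on }G_j,\qquad\text{where }c=\frac{e^{-m}}{am^{1/r}} .$$

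Let $F_j$ be the proportion of all stored exemplars that have label $A$ and lie in $G_j$. Its mean is $p_j=P(A)2^{-j}$. By Lemma 1(a) and Chebyshev's inequality,

$$P(F_j<p_j/2)\le\frac4{n_jp_j}\to0 .$$

With probability tending to 1, therefore,

$$\hat f_A(\mathbf 0)\ge c\,4^jF_j\ge c\,P(A)\,2^{j-1}.$$

The right side tends to infinity, so $\hat f_A$ is not consistent. ∎
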